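\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\cD}{\mathcal D}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Est}{\mathrm E}

\title{Bootstrap Robustness by Pooling Resamples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider decisions prescribed from $n$ data points by a local learning method, with a cost budget taken as the worst case over a relative entropy ball of radius $r$. Bertsimas and Van Parys bounded the probability that this budget is exceeded on a bootstrap resample by appealing to a large deviation theorem of Csisz\'ar. We prove their bound in full from the inequality of arithmetic and geometric means. The resamples that exceed the budget are pooled, neighborhood by neighborhood, and one line of algebra counts them. The pooled distribution is a finite form of Csisz\'ar's conditional marginal, but none of the accompanying information identities is needed. The same line also leads to the bound $8(1+nr)^2e^{-nr}$, which removes a term $\log(n)/n$ from the radius required for nearest neighbors learning.
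\end{abstract}

\section{Introduction}

A decision $z$ must often be fixed before the parameter $y$ that determines its cost $L(z,y)$ is revealed. When covariates $x=x_0$ are observed in advance, the natural target is
\[
  z^\star(x_0)\in\arg\min_z\ \mathbb E\,[L(z,y)\mid x=x_0].
\]
This conditional expectation has to be estimated from training data $\bar d_1=(\bar x_1,\bar y_1),\dots,\bar d_n=(\bar x_n,\bar y_n)$, and minimizing an estimate tends to give too optimistic a view of the cost. \citet{BV} therefore minimize a robust budget $c(z)$ instead. They judge this budget by its \emph{bootstrap disappointment}, the probability that the cost estimated from a bootstrap resample \citep{Efron} exceeds it. Their main theorem, which is the subject of this paper, bounds that probability at every sample size.

The training data are deterministic throughout and may contain repetitions. Let $\Omega_n$ be the set of distinct training points, $\cD$ the set of distributions on $\Omega_n$, and $P\in\cD$ the empirical training distribution. For $D\in\cD$ we write $\Prob_D$ for the law of $n$ independent draws from $D$, and $\hat D$ for the empirical distribution of the draws. The bootstrap corresponds to $\Prob_P$. Equivalently, it chooses uniformly among the $n^n$ resamples $(\bar d_{i_1},\dots,\bar d_{i_n})$, one for each index string $(i_1,\dots,i_n)\in[n]^n$. The relative entropy is
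\[
  B(D,P):=\sum_{d\in\Omega_n}D[d]\log\frac{D[d]}{P[d]},
\]
and we use the conventions $0\log 0=0$, $0^0=1$ and $0\cdot\infty=0$.

\subsection{Existing Arguments}

We first describe the original proof and the two standard ways of making it self-contained.

\textit{Reduction to Convex Sets:}
\citet[Theorems 1 and 2]{BV} express their estimator through a family of linear optimization problems, and their budget through the robust counterparts of these problems. They then cover the disappointment event by polyhedra and apply to each the inequality
\begin{equation}\label{eq:csiszar}
  \Prob_P[\hat D\in\mathcal C]\le\exp\Big(-n\inf_{D\in\mathcal C}B(D,P)\Big)
  \qquad\text{for convex }\mathcal C\subseteq\cD .
\end{equation}
This inequality carries the probabilistic content of the result and is quoted from \citet{Cs84}.

\textit{Projection and Change of Measure:}
One can prove \eqref{eq:csiszar} by minimizing $B(\cdot,P)$ over the closure of $\mathcal C$, establishing the Pythagorean inequality of \citet{Cs75} at the minimizer, and changing measure to that minimizer. The more elementary method of types is no substitute. It loses a factor $(n+1)^{|\Omega_n|}$, and here $|\Omega_n|$ is typically $n$.

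\textit{Information Identities:}
The shortest earlier route known to us is that of \citet{Cs84}, presented concisely by \citet{Ba20} and developed further by \citet{Ba26}. It introduces the law $\mu$ of the whole sample conditioned on $\hat D\in\mathcal C$. By exchangeability the $n$ marginals of $\mu$ equal one distribution $Q$, which is then shown to lie in $\mathcal C$. Two identities for relative entropy on the product space,
\begin{equation}\label{eq:identity}
  -\log\Prob_P[\hat D\in\mathcal C]=B(\mu,P^{\otimes n})=nB(Q,P)+B(\mu,Q^{\otimes n}),
\end{equation}
and the nonnegativity of the last term complete the argument.

\subsection{Motivating Example}

A newsvendor has records of three days, labeled $1,2,3$ in order of their similarity to today. A proposed order would have cost $1$ on day $2$ and nothing on the other days. Given a resample, the vendor averages the cost over the smallest of the neighborhoods $\{1\}$, $\{1,2\}$, $\{1,2,3\}$ that holds at least two of the three draws. Suppose the budget is $3/5$. Seven of the $27$ resamples use the neighborhood $\{1,2\}$ and exceed the budget:
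\[
  122,\quad 212,\quad 221,\quad 223,\quad 232,\quad 322,\quad 222 .
\]
Pool their $21$ entries into one data set. Its frequencies are $Q=(1/7,5/7,1/7)$, and its average cost over $\{1,2\}$ is $5/6$, which again exceeds the budget. A robust budget covers all distributions close to $P$, so it forces such a pool to be far from $P$. On the other hand, only a short list of distinct strings can have a lopsided pool. In this example our count gives $7/27\le e^{-3B(Q,P)}\approx 0.40$.

\subsection{Main Contributions}

\begin{enumerate}
\item We prove the bootstrap guarantee of \citet[Theorem 6 and Corollary 2]{BV}, with the same bound and no additional assumption, from the definitions and the inequality of arithmetic and geometric means. The complete argument is in Section~\ref{sec:performance}. It needs no optimization reformulation, no projection, no exchangeability argument and no entropy on a product space.

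The choice of the pooled distribution is not ours. It coincides with Csisz\'ar's marginal $Q$ in \eqref{eq:identity}, and \citet{Massey} had already bounded the size of a list of binary words through its pooled frequencies. The simplification lies in how $Q$ is used. Both identities in \eqref{eq:identity} and the sign of the remainder are replaced by the single line \eqref{eq:count}, applied directly to the resamples that exceed the budget.

\item The original bound has one term per neighborhood and can grow with $n$ while $nr$ stays fixed. By keeping a factor that \eqref{eq:count} discards, we show in Section~\ref{sec:radius} that the disappointment never exceeds $8(1+nr)^2e^{-nr}$. This bound appears to be new. The first contribution does not depend on it.
\end{enumerate}

\section{Nominal Prescriptions with Local Learning}

Let $N^j$ consist of the $j$ points of $\Omega_n$ closest to the context $x_0$, or of all of $\Omega_n$ when $j\ge|\Omega_n|$. We use only that
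\[
  \emptyset=N^0\subseteq N^1\subseteq\dots\subseteq N^n=\Omega_n .
\]
Fix a number of neighbors $k\in[n]$ and a weight $w(d)\ge0$ for each $d\in\Omega_n$. For $d=(\bar x,\bar y)$ we abbreviate $L(z,d):=L(z,\bar y)\in[0,\infty]$.

\begin{definition}[Cells and Cost Estimate]
For $j\in[n]$, the $j$th cell is
\[
  \cD^j:=\big\{D\in\cD:\ D[N^{j-1}]\le (k-1)/n,\ \ D[N^j]\ge k/n\big\}.
\]
The estimated cost of a decision $z$ under $D\in\cD^j$ is
\begin{equation}\label{eq:estimate}
  \Est_D(z):=\frac{\sum_{d\in N^j}w(d)\,L(z,d)\,D[d]}{\sum_{d\in N^j}w(d)\,D[d]} .
\end{equation}
\end{definition}

The cells are disjoint because the neighborhoods are nested. The empirical distribution of a resample lies in $\cD^j$ exactly when $N^j$ is the first neighborhood to hold at least $k$ of its entries. Every resample therefore belongs to one cell, and \eqref{eq:estimate} is its weighted nearest neighbors estimate. The denominator can vanish only if some weights are zero. In that case we set $\Est_D(z)=-\infty$, the value that \citet{BV} assign to the corresponding infeasible problem.

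\section{Distributionally Robust Budgets}

The budget of a decision is its largest estimated cost over the distributions near $P$.

\begin{definition}[Robust Budget and Minimum Radii]
For a radius $r\ge0$ let
\begin{equation}\label{eq:budget}
  c(z):=\max_{j\in[n]}\ \sup\big\{\Est_D(z):\ D\in\cD^j,\ B(D,P)\le r\big\},
\end{equation}
where $\sup\emptyset=-\infty$. A robust prescription is a minimizer of $c$. The minimum radius of the $j$th cell is $r^j:=\inf\{B(D,P):D\in\cD^j\}$, where $\inf\emptyset=+\infty$.
\end{definition}

\begin{remark}
The suprema in \eqref{eq:budget} are the partial budgets $c^j_n$ of \citet{BV}, who write them after rescaling $D$ so that the denominator of \eqref{eq:estimate} equals one. Some distributions lie in no cell. Extending the estimator to them in any way, and maximizing over the whole ball, can only raise the budget. The guarantees below hold for every decision, so they cover all such variants as well.
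\end{remark}

\section{Bootstrap Robust Prescriptions via Pooling}

\subsection{Bootstrap Performance}\label{sec:performance}

Since the training data are fixed, the decision in the next theorem may depend on them. In particular, it may be a robust prescription.

\begin{theorem}[Bootstrap Guarantee; {\citealp[Theorem 6]{BV}}]\label{thm:main}
For every radius $r\ge0$ and every decision $z$,
\[
  \Prob_P\big[\Est_{\hat D}(z)>c(z)\big]\ \le\ \sum_{j\in[n]}\exp\big(-n\max\{r,r^j\}\big).
\]
\end{theorem}

\begin{proof}
Fix $j$, and let $M$ of the $n^n$ resamples lie in the cell $\cD^j$ and exceed the budget. It suffices to show that $M/n^n\le\exp(-n\max\{r,r^j\})$, and we may assume $M\ge1$. Write these resamples as the rows of an $M\times n$ table, and let $Q$ be the empirical distribution of all $Mn$ entries.

Each row has at most $k-1$ entries in $N^{j-1}$ and at least $k$ in $N^j$. Hence $Q\in\cD^j$ and $B(Q,P)\ge r^j$. The numerator and denominator of \eqref{eq:estimate} are linear in $D$, so $\Est_Q(z)$ is the average of the estimates of the rows, weighted by their positive denominators. Hence $\Est_Q(z)>c(z)$, which by \eqref{eq:budget} forces $B(Q,P)>r$.

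Now put $\lambda(d):=Q[d]/P[d]$. A point $d$ occurs $nP[d]$ times in the training data and $MnQ[d]$ times in the table. Therefore
\begin{equation}\label{eq:count}
  n^n=\Big(\sum_{i=1}^n\lambda(\bar d_i)\Big)^{n}
  \ \ge\sum_{\text{rows }(d_1,\dots,d_n)}\lambda(d_1)\cdots\lambda(d_n)
  \ \ge\ M\prod_{d\in\Omega_n}\lambda(d)^{nQ[d]}
  =M\,e^{nB(Q,P)} .
\end{equation}
The first inequality expands the power into one term per resample and keeps the rows of the table. The second is the inequality of arithmetic and geometric means for these $M$ terms. As $B(Q,P)\ge\max\{r,r^j\}$, the claim follows.
\end{proof}

Nadaraya--Watson learning averages over all of the data, so there is no need to sort the resamples into cells.

\begin{corollary}[Nadaraya--Watson Guarantee; {\citealp[Corollary 2]{BV}}]
For every $D\in\cD$ define $\Est_D(z)$ by \eqref{eq:estimate} with $\Omega_n$ in place of $N^j$, and let $c(z):=\sup\{\Est_D(z):D\in\cD,\ B(D,P)\le r\}$. Then $\Prob_P[\Est_{\hat D}(z)>c(z)]\le e^{-nr}$ for every decision $z$.
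\end{corollary}

\begin{proof}
Place all resamples that exceed the budget, if there are any, in one table. As before, its pool $Q$ satisfies $\Est_Q(z)>c(z)$ and thus $B(Q,P)>r$. Apply \eqref{eq:count}.
\end{proof}

\subsection{Choice of the Robustness Radius}\label{sec:radius}

We return to the budget \eqref{eq:budget}. From Theorem~\ref{thm:main}, \citet{BV} conclude that the radius $r=(\log n+\log(1/b))/n$ keeps the disappointment at or below $b\in(0,1)$. For Nadaraya--Watson learning the term $\log n$ is absent.

That theorem alone cannot close the gap. Take $n=2k\ge4$ distinct points and $k-\sqrt k\le j\le k$. The distribution that spreads half of its mass evenly over $N^j$, and half evenly over the other points, lies in $\cD^j$. It shows that $nr^j\le-k\log(1-(k-j)^2/k^2)\le2$. The sum in Theorem~\ref{thm:main} is then at least $\sqrt k\,e^{-\max\{nr,2\}}$.

The first inequality in \eqref{eq:count} has room to spare, however. The product $\lambda(d_1)\cdots\lambda(d_n)$ is the likelihood ratio of $\Prob_Q$ to $\Prob_P$, and every row lies in the $j$th cell. The sum over the rows is therefore at most $n^n\,\Prob_Q[\hat D\in\cD^j]$, so that
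\begin{equation}\label{eq:refined}
  M/n^n\ \le\ e^{-nB(Q,P)}\;\Prob_Q[\hat D\in\cD^j].
\end{equation}
This refinement can also be extracted from \eqref{eq:identity}. Its last factor is small when many cells are within reach, and it compensates for their number. The proof of the resulting bound is given in Appendix~\ref{app:proof}.

\begin{theorem}[Guarantee Uniform in the Sample Size]\label{thm:uniform}
For every $k\in[n]$, every radius $r\ge0$ and every decision $z$, the budget \eqref{eq:budget} satisfies
\[
  \Prob_P\big[\Est_{\hat D}(z)>c(z)\big]\ \le\ 8\,(1+nr)^2\,e^{-nr}.
\]
\end{theorem}

The disappointment thus tends to zero whenever $nr\to\infty$, just as for Nadaraya--Watson learning. Since $8(1+s)^2e^{-s/2}\le128e^{-3/2}<29$ for $s\ge0$, the radius $r=2\log(29/b)/n$ always secures disappointment at most $b$. We have not optimized the constants, and for moderate $n$ Theorem~\ref{thm:main} may give the smaller value.

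\appendix

\section{Proof of Theorem~\ref{thm:uniform}}\label{app:proof}

Two classical estimates are used in this appendix only. Stirling's formula \citep{Robbins} states that $m!=\sqrt{2\pi m}\,(m/e)^me^{\theta_m}$ with $1/(12m+1)<\theta_m<1/(12m)$ for $m\ge1$. Bernstein's inequality \citep[Chapter 2]{BLM} states that, for a binomial variable $X$ with variance $\sigma^2$ and any $\Delta>0$, each of the events $X\ge\mathbb EX+\Delta$ and $X\le\mathbb EX-\Delta$ has probability at most $\exp(-\Delta^2/(2\sigma^2+2\Delta/3))$.

\begin{proof}
Put $s:=nr$ and $\ell:=\min\{k,n-k+1\}$. Let $p_j$ be the probability that a resample lies in $\cD^j$ and exceeds the budget. We must bound $\sum_jp_j$. The proof of Theorem~\ref{thm:main} already gives $p_j\le e^{-s}$.

\textit{The probability of a cell.}
Order $\Omega_n$ so that every $N^j$ is an initial segment, and generate draws from $D\in\cD$ by applying its quantile function to $n$ independent uniform variables on $(0,1)$. If $U$ is the $k$th smallest of these variables, then
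\begin{equation}\label{eq:order}
  \Prob_D[\hat D\in\cD^j]=\Pr\big[D[N^{j-1}]<U\le D[N^j]\big].
\end{equation}
With $a=k-1$ and $a'=n-k$, the density of $U$ is $n\binom{a+a'}{a}u^a(1-u)^{a'}$. We claim that it is at most $n/\sqrt\ell$. This is clear for $\ell=1$. For $\ell\ge2$ the maximum is attained at $u=a/(a+a')$, where Stirling's formula bounds it by
\[
  n\sqrt{\frac{a+a'}{2\pi aa'}}\le\frac{n}{\sqrt{\pi(\ell-1)}}\le\frac n{\sqrt\ell}.
\]

\textit{The contribution of a cell.}
Let $S_j:=N^j\setminus N^{j-1}$. Suppose $p_j>0$, let $Q$ be the pool of the $j$th cell, and put $t:=nB(Q,P)$, so that $t>s$. The function $\phi(u)=u\log u-u+1$ satisfies $\phi(u)\ge\max\{0,u-2\}$ for $u\ge0$. Hence
\[
  t=n\sum_{d\in\Omega_n}P[d]\,\phi\big(Q[d]/P[d]\big)\ge nQ[S_j]-2nP[S_j].
\]
The cell is nonempty, so $S_j$ is nonempty and $nP[S_j]\ge1$. It follows that $nQ[S_j]\le(t+2)\,nP[S_j]$. Combining \eqref{eq:refined}, \eqref{eq:order} and the density bound, and using that $(t+2)e^{-t}$ decreases for $t\ge0$, we obtain
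\begin{equation}\label{eq:cell}
  p_j\ \le\ e^{-t}\,\frac{nQ[S_j]}{\sqrt\ell}\ \le\ (s+2)e^{-s}\,\frac{nP[S_j]}{\sqrt\ell}.
\end{equation}
The final bound also holds when $p_j=0$.

\textit{The cells within reach.}
Let $\Delta:=(3s+1)\sqrt\ell\ge1$ and $W:=[\alpha,\beta]$, where $\alpha=(k-\Delta)/n$ and $\beta=(k-1+\Delta)/n$. The event $U<\alpha$ requires that $\alpha>0$ and that at least $k=n\alpha+\Delta$ of the uniform variables lie in $(0,\alpha]$. The event $U>\beta$ requires that $\beta<1$ and that at most $k-1=n\beta-\Delta$ of them lie in $(0,\beta]$. Both counts are binomial with variance at most $\ell+\Delta$, since $nu(1-u)\le\min\{nu,n-nu\}$. Moreover $\Delta\ge3s\sqrt\ell$ and $\Delta-3s\ge\sqrt\ell$, and multiplying these gives $\Delta^2\ge3s(\ell+\Delta)$. Bernstein's inequality yields
\[
  \Pr[U\notin W]\le2\exp\Big(-\frac{\Delta^2}{3(\ell+\Delta)}\Big)\le2e^{-s}.
\]

\textit{Summation.}
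The intervals $I_j:=(P[N^{j-1}],P[N^j]]$ are disjoint and have lengths $P[S_j]$. We split the indices $j$ into three groups.
\begin{itemize}
\item Those with $I_j$ disjoint from $W$ contribute at most $2e^{-s}$ in total, because $p_j\le\Pr[U\in I_j]$ by \eqref{eq:order}.
\item If $I_j$ meets both $W$ and its complement, it contains $\alpha$ or $\beta$. There are at most two such indices, and they contribute at most $2e^{-s}$.
\item The remaining intervals lie in $W$ and have total length at most $2\Delta/n$. By \eqref{eq:cell} they contribute at most $2(3s+1)(s+2)e^{-s}$.
\end{itemize}
Altogether $\sum_jp_j\le(6s^2+14s+8)e^{-s}\le8(1+s)^2e^{-s}$.
\end{proof}

\end{document}
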